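\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amssymb,amsmath}

\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\A{\mathcal{A}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title{The Complexity of Sparsest Solutions to Polynomial Complementarity Problems with $Z$-Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sparsest Solutions to Polynomial Complementarity Problems}
\institute{}
\maketitle

\begin{abstract}
If all coefficient tensors of a feasible polynomial complementarity problem are $Z$-tensors, then minimizing a linear function over its feasible set yields a sparsest solution. We determine how hard this exact relaxation is to solve. It is NP-hard already in degree two: unless P${}={}$NP, the smallest number of nonzero entries cannot be approximated within $n^{1-\delta}$ for any fixed $\delta>0$, even when the leading tensor is a strong $M$-tensor. The same factor is NP-hard for $Z$-tensors of any two fixed distinct orders, and for a single fourth order tensor that defines a $Z$-function. On the other hand, for $Z$-tensors of arbitrary orders and any right-hand side, we give an algorithm that is polynomial in the input length and $1/\eps$. It either detects infeasibility or returns a vector that is at least as sparse as every solution and solves the problem after a relative change of at most $\eps$ in the coefficients. Under the exponential time hypothesis, the dependence on $\eps$ cannot be reduced to $(1/\eps)^{o(1)}$. After a random perturbation of inverse polynomial size, the exact sparsest support of the perturbed problem is found in polynomial time with high probability.
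\end{abstract}

\section{Introduction}
\label{intro}

Minimizing the number of nonzero entries of a vector is NP-hard even under very simple constraints \cite{N1995}. Much of sparse optimization is therefore a search for conditions under which the $\ell_0$ norm can be replaced by the $\ell_1$ norm. For linear constraints, such a condition leaves a linear program and settles the problem. For nonlinear constraints it leaves a nonconvex program, whose complexity is a separate question. We study this question for the sparse polynomial complementarity problem
$$(P_0)\qquad
\begin{array}{ll}
\min & \|x\|_0\\
{\rm s.t.} & x\geq 0,\ F(x)\geq 0,\ \langle x,F(x)\rangle=0
\end{array}$$
and its relaxation
$$(P_1)\qquad
\begin{array}{ll}
\min & \one^Tx\\
{\rm s.t.} & x\geq 0,\ F(x)\geq 0.
\end{array}$$
Here, as in \cite{G2017},
\begin{equation}\label{poly}
F(x)=\A_mx^{m-1}+\cdots+\A_3x^2+\A_2x-b,
\end{equation}
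where $\A_k$ is a tensor of order $k$ and dimension $n$, and $b\in\R^n$.

If $F$ is a $Z$-function, a nonempty feasible set has a least element, which solves the complementarity problem (Tamir \cite{T1974}). For a $Z$-matrix, this element is computed in polynomial time by the method of Chandrasekaran \cite{C1970}. Luo, Qi and Xiu \cite{LQX2017} asked for a $Z$-type condition that handles sparse polynomial complementarity problems. They used least elements to prove exact relaxation for a single $Z$-tensor and $b\geq0$, and proposed general nonlinear complementarity constraints for further study. Their preprint also asserts polynomial time solvability of the $Z$-tensor case, without a complexity analysis. Later work developed the solvability theory \cite{GLQX2015} and iterative methods for $Z$-tensors and their generalizations \cite{Guo2022,HLW2023,XLX2017}.

Complexity results are available for some neighbouring problems. Friedland and Gaubert \cite{FG2023} approximate coercive geometric programs, and thus the spectral radius of a weakly irreducible nonnegative tensor, in polynomial time. Etessami and Yannakakis \cite{EY2009} study least solutions of $x=q(x)$ for polynomials $q$ with nonnegative coefficients, and prove hardness for the arithmetic problem PosSLP. Both settings become convex after taking logarithms, which $(P_1)$ in general does not. Extremal fixed points are also known to be NP-hard to compute for monotone maps on integer lattices \cite{BKNV2011,EPRY2020}, where the reductions rely on rounding or on Boolean circuits. These results leave the basic question open. Does the $Z$-property make sparse polynomial complementarity problems tractable?

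In this paper we answer the question for all maps (\ref{poly}) whose coefficients are $Z$-tensors. This class contains every quadratic $Z$-function. In the worst case the answer is no. Although the relaxation is exact, both $(P_0)$ and $(P_1)$ are NP-hard to approximate in degree two (Theorem \ref{hard}). For $(P_0)$, hardness appears as soon as $Z$-tensors of any two orders are added together, and also for one fourth order tensor if we only require that it define a $Z$-function (Theorem \ref{hard2}). Up to a small change in the data, however, the answer is yes. We give an approximation scheme with relative backward error $\eps$ that is polynomial in the input length and $1/\eps$ (Theorem \ref{scheme}). It needs no sign condition on $b$, no $M$-tensor condition and no bound on the solution. Under the exponential time hypothesis, a positive power of $1/\eps$ is necessary (Corollary \ref{optimal}). The scheme also finds the exact sparsest support of a slightly perturbed problem (Corollary \ref{smooth}). The algorithmic results include the case of a single $Z$-tensor, while the hardness results do not concern that case.

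Section 2 collects the facts about $Z$-functions and least elements that we need. The hardness theorems are proved in Section 3, and the approximation scheme is developed in Section 4. Section 5 concludes.

We write $\R^n_+$ for the nonnegative orthant and $\one$ for the vector of ones. Inequalities and minima of vectors are taken entrywise, and $\lg$ is the logarithm to base $2$. For a tensor $\A=(a_{i_1\ldots i_k})$ we put $(\A x^{k-1})_i=\sum a_{ii_2\ldots i_k}x_{i_2}\cdots x_{i_k}$. An instance is given by listing the monomials of $F$ with their rational coefficients, and $L$ is its bit length. All running times refer to the Turing model.

\section{$Z$-Polynomials and Least Elements}
\label{sec:prelim}

We first fix the two classes of maps that occur in the paper.

\begin{definition}
A continuous map $F:\R^n_+\to\R^n$ is a $Z$-function if $F_i$ is nonincreasing in $x_j$ whenever $j\neq i$.
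\end{definition}

\begin{definition}
A tensor is a $Z$-tensor if its off-diagonal entries are nonpositive. A polynomial map is a $Z$-polynomial if it can be written in the form (\ref{poly}) with $Z$-tensors $\A_2,\ldots,\A_m$.
\end{definition}

Equivalently, every monomial of $F_i$ that involves a variable other than $x_i$ has a nonpositive coefficient. Separating the positive and negative terms, we can write
\begin{equation}\label{pq}
F_i(x)=p_i(x_i)-q_i(x),
\end{equation}
where $p_i$ and $q_i$ have nonnegative coefficients and $p_i$ is univariate. We call the inequality $p_i(x_i)\geq q_i(x)$ the \emph{row} of $x_i$.

A $Z$-tensor $\A$ of order $m$ is a strong $M$-tensor if and only if $\A x^{m-1}>0$ for some $x>0$ \cite{DQW2013}. If the leading tensor in (\ref{poly}) has this property, then large multiples of $x$ are feasible, whatever $b$ is.

\begin{proposition}\label{quadratic}
Every $Z$-polynomial is a $Z$-function. Every polynomial $Z$-function of degree at most two is a $Z$-polynomial.
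\end{proposition}

\noindent{\bf Proof.} The first claim is clear from (\ref{pq}). For the second, let $j\neq i$. The affine function $\partial F_i/\partial x_j$ is nonpositive on $\R^n_+$, so its coefficients are nonpositive. They are positive multiples of the coefficients of those monomials of $F_i$ that contain $x_j$. \qed

\medskip
Let $\F=\{x\geq0:F(x)\geq0\}$. The next proposition combines the least element theorem of \cite{T1974} with the argument of \cite{LQX2017}. We recall its short proof.

\begin{proposition}\label{least}
Let $F$ be a $Z$-function with $\F\neq\emptyset$. Then $\F$ has a least element $x^*$. It is the unique solution of $(P_1)$ and an optimal solution of $(P_0)$. If $F(0)\leq0$, then $F(x^*)=0$.
\end{proposition}

\noindent{\bf Proof.} The closed set $\F$ is closed under entrywise minima, so a minimizer $x^*$ of $\one^Tx$ is its least element. If $x_i^*>0$ and $F_i(x^*)>0$, then $x_i^*$ could be decreased without leaving $\F$. Hence $x^*$ is complementary, and its support is contained in that of every point of $\F$. Finally, $x_i^*=0$ implies $F_i(x^*)\leq F_i(0)$. \qed

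\medskip
For $b\geq0$, the constraint $F(x)\geq0$ of $(P_1)$ may thus be replaced by $F(x)=0$, which is the form used in \cite{LQX2017}.

To describe perturbations of a $Z$-polynomial, let $\lambda\in\R^n$ be positive and put
$$F^\lambda_i(x)=\lambda_ip_i(x_i)-q_i(x),\qquad \F(\lambda)=\{x\geq0:F^\lambda(x)\geq0\}.$$
A scalar $\lambda$ stands for $\lambda\one$. The map $F^\lambda$ is again a $Z$-polynomial, with the same monomials, and $\F(\lambda)$ grows with $\lambda$.

\section{Hardness of the Exact Relaxation}
\label{sec:hard}

We reduce from 3SAT. Throughout this section, $\Phi$ is a formula with $v$ variables and distinct clauses of three literals each, and
$$\gamma=2^{-8v-7}.$$
The first step is to build a convex piecewise linear function that dips below a parabola exactly when $\Phi$ is satisfiable. Comparing a polyhedron with a parabola is a device of Pardalos and Vavasis \cite{PV1991} and Matsui \cite{M1996}. Approximating a conic by repeated folding goes back to Ben-Tal and Nemirovski \cite{BN2001}; see also \cite{Y2017}. To obtain $Z$-tensors, we have to carry out both steps without subtraction.

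A \emph{monotone circuit} with input $t$ is a finite sequence of gates. Each gate is either the maximum of two earlier gates, or a linear combination of $1$, $t$ and earlier gates with nonnegative rational coefficients. The last gate is the output.

\begin{lemma}\label{circuit}
One can construct in polynomial time a monotone circuit with $O(v^3)$ gates and output $\psi(t)$ such that all gates are positive for $t>0$ and at most $3$ for $t\in[0,1]$, and the following hold.

(i) If $\Phi$ is satisfiable, then $\psi(t)\leq(1-\gamma)(1+t^2)$ for some $t\in[\frac18,\frac14]$.

(ii) Otherwise, $\psi(t)\geq(1+\gamma)(1+t^2)$ for all $t\in[0,1]$.
\end{lemma}

\noindent{\bf Proof.} Define gates $\alpha_0=1$, $\beta_0=2t$ and, for $0\leq k<4v$,
$$\alpha_{k+1}=\max\{\alpha_k,\beta_k\},\qquad \beta_{k+1}=\tfrac12(\alpha_k+\beta_k)+4^{-k-1}.$$
For $t\in[0,1]$ let $s_0=t$ and $s_{k+1}=2\min\{s_k,1-s_k\}$. Then
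\begin{equation}\label{fold}
\alpha_k=1+t^2-4^{-k}s_k^2,\qquad \beta_k=1+t^2-4^{-k}(1-s_k)^2.
\end{equation}
This holds for $k=0$, and the induction step follows from
$$\min\{s_k,1-s_k\}^2=\frac{s_{k+1}^2}{4},\qquad \frac{s_k^2+(1-s_k)^2}{2}=\frac{(1-s_{k+1})^2+1}{4}.$$

Let $l$ be a literal of the $j$th variable, and put $w_l=256^j$. If $l$ is positive, let $g_l=\alpha_{4j}$ and $\nu_l=s_{4j}$. If $l$ is negative, let $g_l=\beta_{4j}$ and $\nu_l=1-s_{4j}$. For a clause $C$, put $w_C=\sum_{l\in C}w_l$ and add the gate
$$\psi_C=\frac1{w_C}\Big(\frac{13}{16}+\sum_{l\in C}w_lg_l\Big)
=1+t^2+\frac1{w_C}\Big(\frac{13}{16}-\sum_{l\in C}\nu_l^2\Big),$$
where the second equality is (\ref{fold}). Let $\psi=\max_C\psi_C$. The stated bounds on the gates are clear. Moreover, $1/(16w_C)\geq2\gamma\geq\gamma(1+t^2)$ on $[0,1]$.

(i) The function $s_k$ maps every dyadic interval of length $2^{-k}$ affinely onto $[0,1]$. Hence a dyadic interval of length $16^{-j}$ contains one of length $16^{-j-1}$ on which $s_{4j}\geq\frac{15}{16}$, and another on which $s_{4j}\leq\frac1{16}$. Starting from $[\frac18,\frac3{16}]$, make these choices for $j=1,\ldots,v$ according to a satisfying assignment. On the final interval, every clause has a literal with $\nu_l^2\geq(\frac{15}{16})^2>\frac78$. Thus $\psi_C\leq1+t^2-1/(16w_C)$ for all $C$.

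(ii) Given $t$, declare the $j$th variable true if and only if $s_{4j}>\frac12$. Some clause $C$ is then false, and its three literals have $\nu_l\leq\frac12$. Thus $\psi_C\geq1+t^2+1/(16w_C)$. \qed

\medskip
We next replace the circuit by inequalities. The replacement tolerates small errors in their left-hand sides, which will be used several times.

\begin{lemma}\label{emulate}
Fix a rational $d>1$. One can construct in polynomial time a rational $\kappa$ with $2^{-O(v)}\leq\kappa\leq\gamma/8$, exponents $d_1,\ldots,d_k\in\{1,d\}$, and functions $q_1,\ldots,q_k$ with the following properties. Each $q_i$ is a nonnegative rational combination of $1$, $t$, and the terms $y_j$, $y_j^d$ with $j<i$. If $p_1,\ldots,p_k:\R_+\to\R_+$ are strictly increasing and
\begin{equation}\label{close}
e^{-\kappa}s^{d_i}\leq p_i(s)\leq e^{\kappa}s^{d_i}\qquad(0\leq s\leq1),
\end{equation}
then the system
\begin{equation}\label{gates}
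y\geq0,\qquad p_i(y_i)\geq q_i(t,y)\quad(i=1,\ldots,k)
\end{equation}
behaves as follows.

(i) If $\Phi$ is satisfiable, it has a solution with $t\in[\frac18,\frac14]$, $y\in[0,\frac12]^k$ and $8y_k\leq(1-\gamma/2)(1+t^2)$.

(ii) Otherwise, every solution with $0<t\leq1$ has $8y_k\geq(1+\gamma/2)(1+t^2)$.

(iii) If $p_i(s)\geq s^{d_i}/4$ for all $s\geq0$ and all $i$, then there is a constant $B$, depending on $\Phi$, such that for every $t\geq1$ there is a solution with $y_k\leq Bt$.
\end{lemma}

\noindent{\bf Proof.} Let the circuit of Lemma \ref{circuit} have $G$ gates. Divide all coefficients of $1$ and $t$ by $8$, which divides every gate by $8$. Put
$$c=2+\frac2{d-1},\qquad \kappa=\frac{\gamma}{4cG},$$
and let $K$ be the least integer with $N:=d^K\geq1/\kappa$.

A linear gate becomes one variable, required to be at least the corresponding linear combination. A gate $\max\{u_0,u'_0\}$ becomes a variable $w_0$, with auxiliary variables and rows
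$$u_j\geq u_{j-1}^d,\quad u'_j\geq(u'_{j-1})^d,\quad w_K\geq u_K+u'_K,\quad w_{j-1}^d\geq w_j\qquad(1\leq j\leq K).$$
List all variables as $y_1,\ldots,y_k$ in order of evaluation, ending with the output. Their rows have the form $y_i^{d_i}\geq q_i(t,y)$, which defines $d_i$ and $q_i$.

For $t>0$ and $\theta\in\R$, let $y(t,\theta)$ solve the triangular equations $y_i^{d_i}=e^\theta q_i(t,y)$. At a maximum gate these equations give
$$\ln w_0=\frac1N\ln\big(u_0^N+(u'_0)^N\big)+\theta\Big(\frac1N+2\sum_{j=1}^Kd^{-j}\Big).$$
So $\ln w_0$ differs from $\ln\max\{u_0,u_0'\}$ by at most $(c-1)|\theta|+1/N$. The error introduced at a linear gate is $|\theta|$. Neither kind of gate increases the largest logarithmic error of its inputs. Consequently, every gate is reproduced by $y(t,\theta)$ with logarithmic error at most
\begin{equation}\label{error}
G\big((c-1)|\theta|+1/N\big).
\end{equation}

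For $|\theta|\leq\kappa$ this is at most $\gamma/4$. If also $t\leq1$, the gate variables are at most $\frac38e^{\gamma/4}<\frac12$. Each auxiliary variable is obtained from a gate variable by iterating one of the maps $s\mapsto e^{\pm\theta}s^d$. These maps preserve $[0,\frac12]$, because $\kappa\leq(d-1)\ln2$. Hence $y(t,\theta)\in[0,\frac12]^k$, where (\ref{close}) applies.

For (i), take $t$ from Lemma \ref{circuit}(i). Then $y(t,\kappa)$ solves (\ref{gates}), and $e^{\gamma/4}(1-\gamma)\leq1-\gamma/2$.

For (ii), let $y$ solve (\ref{gates}) and put $\xi=y(t,-\kappa)$. If $y_j\geq\xi_j$ for all $j<i$, then
$$p_i(y_i)\geq q_i(t,y)\geq q_i(t,\xi)=e^\kappa\xi_i^{d_i}\geq p_i(\xi_i),$$
so $y_i\geq\xi_i$. Thus $y\geq\xi$, and the claim follows from Lemma \ref{circuit}(ii) and $e^{-\gamma/4}(1+\gamma)\geq1+\gamma/2$.

For (iii), the vector $y(t,\ln4)$ solves (\ref{gates}). The bound (\ref{error}) is independent of $t$, and $\psi$ grows at most linearly. \qed

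\medskip
It remains to feed the output back into the input by means of one more row.

\begin{theorem}\label{hard}
Fix $\delta\in(0,1)$. Consider quadratic $Z$-polynomials $F(x)=\A x^2+Mx-b$ in which $\A$ is a strong $M$-tensor and $M$ is a possibly singular $M$-matrix. It is NP-hard

(i) to approximate the optimal value of $(P_0)$ within a factor $n^{1-\delta}$;

(ii) to approximate the optimal value of $(P_1)$ within a factor $2^n$, even if $b\geq0$.
\end{theorem}

\noindent{\bf Proof.} Apply Lemma \ref{emulate} with $d=2$. Take $p_i(s)=s+\frac\kappa2s^2$ if $d_i=1$, and $p_i(s)=s^2$ if $d_i=2$. To (\ref{gates}) add the following rows for $t$ and a new variable $\tau$:
\begin{equation}\label{loop}
t^2\geq\tau,\qquad \tau+\tau^2\geq8\tau y_k+\gamma/128.
\end{equation}
This defines a quadratic $Z$-polynomial in $n_0=k+2$ variables, with $b\geq0$.

If $\Phi$ is satisfiable, take $(t,y)$ from Lemma \ref{emulate}(i) and put $\tau=t^2$. Then $\tau+\tau^2-8\tau y_k\geq\tau\gamma/2\geq\gamma/128$. So there is a feasible point in $[0,1]^{n_0}$ with $\tau\leq\frac1{16}$.

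Suppose that $\Phi$ is unsatisfiable, and let $\lambda=1+\kappa/2$. We claim that
\begin{equation}\label{robust}
\tau>1\quad\mbox{at every point of }\F(\lambda).
\end{equation}
The functions $\lambda p_i$ satisfy (\ref{close}), since $\lambda^2\leq e^\kappa$. At a point of $\F(\lambda)$, the row of $\tau$ gives $\tau>0$ and $\lambda(1+\tau)>8y_k$. Assume $\tau\leq1$ and put $t'=\sqrt{\tau/\lambda}$. Then $0<t'\leq\min\{t,1\}$, so $(t',y)$ also solves (\ref{gates}) with the functions $\lambda p_i$. By Lemma \ref{emulate}(ii),
$$\lambda(1+\tau)>8y_k\geq(1+\gamma/2)(1+\tau)/\lambda.$$
This contradicts $\lambda^2\leq e^\kappa\leq1+\gamma/2$, and (\ref{robust}) follows.

(i) Append $r=n_0^{\lceil2/\delta\rceil}$ variables with rows $z_j^2+\frac12\geq\tau$. If $\Phi$ is satisfiable, there is a feasible point with $z=0$. By Proposition \ref{least}, the optimal value of $(P_0)$ is then at most $n_0$. Otherwise, (\ref{robust}) shows that all $z_j$ are positive at every point of $\F(\lambda)$, and in particular at every point of $\F$. Finally, $r/n_0>n^{1-\delta}$ for $n=n_0+r$.

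(ii) Instead, put $n=2n_0+1$, write $z_0=\tau$, and append variables $z_1,\ldots,z_{n_0},u$ with rows
$$z_j+z_j^2\geq2z_{j-1}^2\quad(1\leq j\leq n_0),\qquad u^2\geq16^nz_{n_0}^2.$$
We still have $b\geq0$. If $\Phi$ is satisfiable, choose $z_j=2z_{j-1}^2$ and $u=4^nz_{n_0}$. Then $2z_{n_0}\leq8^{-2^{n_0}}$, all entries are at most $1$, and the optimal value of $(P_1)$ is at most $n$. Otherwise, $\tau>1$ forces $z_j>1$ for all $j$, and hence $u>4^n$.

In both constructions, order the variables as $t,y_1,\ldots,y_k,\tau$, followed by the appended ones. The quadratic part of each $F_i$ contains $x_i^2$ with a positive coefficient and involves no later variable. Choosing the entries of $x>0$ successively large enough gives $\A x^2>0$, so $\A$ is a strong $M$-tensor. In particular, all these instances are feasible. If $\tau$ is moved to the front, the $Z$-matrix $M$ becomes triangular with a nonnegative diagonal, so it is an $M$-matrix. \qed

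\medskip
The problem treated in \cite{LQX2017} has a homogeneous map whose coefficients satisfy a sign condition. By Proposition \ref{least}, the relaxation stays exact if homogeneity is dropped, or if the sign condition is weakened to the $Z$-function property. Either change leads to hardness.

\begin{theorem}\label{hard2}
Fix $\delta\in(0,1)$. It is NP-hard to approximate the optimal value of $(P_0)$ within a factor $n^{1-\delta}$ on the feasible instances of each of the following classes:

(i) $F(x)=\A x^{a'}+\mathcal{B}x^{a}-b$, where $1\leq a<a'$ are any fixed integers and $\A$, $\mathcal{B}$ are $Z$-tensors;

(ii) $F(x)=\A x^3-b$, where $x\mapsto\A x^3$ is a $Z$-function.
\end{theorem}

\noindent{\bf Proof.} In each case we construct a feasible system that has a point with $t\leq\frac14$ if $\Phi$ is satisfiable, and forces $t>1$ otherwise. We then append $r$ variables that can vanish in the first case and must be positive in the second. Choosing $r$ as in Theorem \ref{hard}(i) completes the reduction.

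(i) Use Lemma \ref{emulate} with $d=a'/a$ and $p_i(s)=s^{d_i}$. Substitute $t=T^a$ and $y_i=Y_i^a$, so that every nonconstant term of (\ref{gates}) has degree $a$ or $a'$. Put $\eta=8^{-a'}\gamma/(2a)$, and add rows for $X$, $W$ and $T$:
$$X^{a'}\geq1,\qquad W^a+1\geq8Y_k^a,\qquad T^{a'}\geq T^{a'-2}WX+\eta.$$
By Lemma \ref{emulate}(iii), the system is feasible with $X=1$, $T$ large and $W=O(T)$.

If $\Phi$ is satisfiable, take $(t,y)$ from Lemma \ref{emulate}(i), $X=1$ and $W^a=t^2-\gamma/2$. The row of $W$ holds. Since $T^{2a}-W^a=\gamma/2$ and $W\leq T^2\leq1$, we have $T^2-W\geq\gamma/(2a)$. Together with $T\geq\frac18$, this gives the row of $T$.

Conversely, every feasible point has $T>0$ and $T^2>W$, so that $1+t^2>8y_k$. If $\Phi$ is unsatisfiable, Lemma \ref{emulate}(ii) gives $t>1$. The appended rows are $z_j^a+\frac12\geq T^a$.

(ii) Use Lemma \ref{emulate} with $d=3$. Put $R=2/\kappa$ and
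$$\chi(s)=\frac{(s-R)^3}{3R^2}+\frac R3=s\Big(1-\frac sR+\frac{s^2}{3R^2}\Big).$$
This function is strictly increasing. It satisfies $\chi(s)\geq s/4$ on $\R_+$ and $(1-\kappa/2)s\leq\chi(s)\leq s$ on $[0,1]$. Take $p_i=\chi$ if $d_i=1$, and $p_i(s)=s^3$ otherwise. Give $t$ the row
$$\chi(t)+t^3\geq8ty_k+\gamma/32.$$
By Lemma \ref{emulate}(iii), the system is feasible for large $t$. The point from Lemma \ref{emulate}(i) satisfies this row, because $t(1+t^2)(\gamma-\kappa)/2\geq\gamma/32$. The row also implies $t>0$, and it implies $1+t^2>8y_k$ if $t\leq1$. Hence it forces $t>1$ when $\Phi$ is unsatisfiable. Append the rows $z_j^3+\frac12\geq t$.

To homogenize, add a variable $x_0$ with row $x_0^3\geq1$. Multiply each monomial on the right-hand side of every other row by the power of $x_0$ that raises its degree to three. Replace each term $\chi(s)$ by
$$\frac{(s-Rx_0)^3}{3R^2}+\frac R3,$$
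which is nonincreasing in $x_0$. After the constants are collected in $b$, the resulting map has the form $\A x^3-b$ and is a $Z$-function. Lowering $x_0$ to $1$ therefore preserves feasibility. So the least element has $x_0=1$, and there the rows agree with those above. \qed

\medskip
By Proposition \ref{quadratic}, four is the smallest order at which the class in (ii) contains maps that are not given by $Z$-tensors.

\section{An Approximation Scheme}
\label{sec:scheme}

The instances of Section 3 hinge on exponentially small differences between $p_i$ and $q_i$. We now show that for $Z$-polynomials this is the only source of hardness. The main difficulty is the range of the solution. Rows such as $x_{j+1}\geq x_j^2$ produce entries whose logarithms are exponentially large, so even a geometric grid of ratio $1+\eps$ has exponentially many levels. We take logarithms and use linear programming to cross long intervals in one step.

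We work over $[-\infty,\infty)$ with the conventions $\lg0=-\infty$ and $0\cdot(-\infty)=0$. Consider a system
\begin{equation}\label{PL}
\varphi_i(z_i)\geq a_r^Tz+c_r\qquad(i=1,\ldots,N,\ r\in R_i),
\end{equation}
where the finite index sets $R_i$ are disjoint, $a_r\geq0$, and all data are rational. Each $\varphi_i$ is a nondecreasing convex piecewise linear function, given by the list of its pieces and extended to $-\infty$ by continuity. We also allow the constant function $\varphi_i\equiv-\infty$. The solution set of (\ref{PL}) is in general not convex.

The algorithm below enlarges a set of active indices, as in \cite{C1970}. Its comparison step is related to the strategy iteration of Gawlitza and Seidl \cite{GS2011}. For least fixed points of piecewise linear systems arising in financial networks, see \cite{BHH2026}. We use the fact that optimal vertices and Farkas certificates of rational linear programs are computable in polynomial time \cite{S1986}.

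\begin{proposition}\label{PLprop}
In polynomial time one can either determine that (\ref{PL}) has no solution in $[-\infty,\infty)^N$ or compute its least solution.
\end{proposition}

\noindent{\bf Proof.} We maintain a vector $\ell$ that is a lower bound for every solution. Let $S=\{i:\ell_i>-\infty\}$. We also maintain that $\varphi_i$ is strictly increasing on $[\ell_i,\infty)$ for $i\in S$. Initially $S=\emptyset$.

For $i\in S$, let $u_i$ be the first breakpoint of $\varphi_i$ greater than $\ell_i$, or $+\infty$ if there is none. Put
$$B=\{z\in\R^S:\ell_i\leq z_i\leq u_i\ (i\in S)\}.$$
Let $R'_i$ consist of those $r\in R_i$ for which $a_r$ is supported in $S$. The remaining inequalities hold trivially when $z_j=-\infty$ for all $j\notin S$. On $[\ell_i,u_i]$ the function $\varphi_i$ is affine with positive slope. For $z_i$ in this interval, inequality $r\in R'_i$ can therefore be written as $z_i\geq f_r(z)$, where $f_r$ is affine and nondecreasing on $\R^S$. Let
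$$K=\{z\in B:z_i\geq f_r(z)\ (i\in S,\ r\in R_i')\}.$$

Call $w\in B$ \emph{admissible} if $w_i\geq f_r(w)$ whenever $w_i<u_i$ and $r\in R_i'$. If $z$ solves (\ref{PL}), then $w=\min\{z_S,u\}$ is admissible. Indeed, $w_i<u_i$ gives $w_i=z_i\geq f_r(z_S)\geq f_r(w)$. A lower bound for all admissible vectors is thus a lower bound for all solutions. There are two cases.

\smallskip
\emph{Case 1: $K\neq\emptyset$.} Let $\bar z$ be a vertex of $K$ that minimizes $\one^Tz$. If $w$ is admissible, then $\min\{\bar z,w\}\in K$, because $w_i<\bar z_i$ implies $w_i<u_i$. Hence $\bar z\leq w$. Extend $\bar z$ by $-\infty$ outside $S$. If it solves (\ref{PL}), it is the least solution.

Otherwise there are $i\notin S$ and $r\in R_i$ with $\varphi_i(-\infty)<g:=a_r^T\bar z+c_r$. Every solution satisfies $\varphi_i(z_i)\geq g$. If $\varphi_i$ is constant, there is no solution. If not, convexity gives a unique real $\ell_i$ with $\varphi_i(\ell_i)=g$, and $\varphi_i$ is strictly increasing from there on. We adopt this lower bound, which adds $i$ to $S$, and repeat.

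\smallskip
\emph{Case 2: $K=\emptyset$.} We must identify a coordinate that reaches its next breakpoint in every solution. Farkas' lemma gives multipliers $\omega_r\geq0$ with
$$\sum_{i\in S}\sum_{r\in R'_i}\omega_r\big(z_i-f_r(z)\big)<0\qquad\mbox{for all }z\in B.$$
Let $\bar f_i$ be the average of the $f_r$, $r\in R_i'$, with weights $\omega_r$. If these weights all vanish, let $\bar f_i\equiv\ell_i$. Each $\bar f_i$ is affine and nondecreasing, and

\smallskip
(a) every $z\in B$ has an index $j$ with $z_j<\bar f_j(z)$;

(b) if $w$ is admissible and $w_i<u_i$, then $w_i\geq\bar f_i(w)$.

\smallskip\noindent
For $I\subseteq S$ define
$$Q_I=\{z\in B:\ z_i\leq\bar f_i(z)\ (i\in I),\ z_j=\ell_j\ (j\in S\setminus I)\}.$$
Call $I$ \emph{good} if some $z^0\in Q_I$ lies below all admissible vectors and satisfies $z_i^0<\bar f_i(z^0)$ for all $i\in I$. The empty set is good, with $z^0=\ell_S$.

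We claim that if $I$ is good, then $z\leq w$ for all $z\in Q_I$ and all admissible $w$. Put $z^\theta=(1-\theta)z^0+\theta z$, and take the largest $\theta\in[0,1]$ with $z^\theta\leq w$. If $\theta<1$, there is an index $i$ with $z_i>z^0_i$ and $z_i^\theta=w_i$. Then $i\in I$ and $w_i<z_i\leq u_i$. By (b) and the strict inequality at $z^0$,
$$w_i\geq\bar f_i(w)\geq\bar f_i(z^\theta)>z_i^\theta=w_i,$$
a contradiction. This proves the claim.

Starting from $I=\emptyset$, maximize $\one^Tz$ over $Q_I$. If the program is unbounded, the claim shows that there is no admissible vector, and hence no solution. Otherwise let $z$ be a maximizer. If $z_i=u_i$ for some $i$, we may raise $\ell_i$ to $u_i$, which completes Case 2. If $z<u$, then $z_i=\bar f_i(z)$ for all $i\in I$, since otherwise $z_i$ could be increased. By (a), some $j\notin I$ has $z_j<\bar f_j(z)$. The point $z^\theta$, with $\theta<1$ close to $1$, then shows that $I\cup\{j\}$ is good, and we continue with this set. Case 2 thus ends after at most $N+1$ linear programs of this kind. The points $z^0$ are needed only in the proof and are never computed.

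\smallskip
Each pass through one of the two cases stops, enlarges $S$, or moves some $\ell_i$ to its next breakpoint. The number of passes is therefore at most $N+1$ plus the total number of breakpoints.

It remains to bound the bit length of $\ell$. A new entry that is not a breakpoint arises only in Case 1, so at most $N$ times. Once the pieces are fixed, $\ell$ enters the description of $K$ only on the right-hand side. By Cramer's rule, each such step multiplies a common denominator of the finite entries of $\ell$, and the quantity $1+\max_{i\in S}|\ell_i|$, by a factor whose bit length is polynomial in the size of (\ref{PL}). Hence all the linear programs have polynomial size. \qed

\medskip
We can now state the main algorithmic result. In view of the range of the entries, a vector is output by listing its support and the binary logarithms of its positive entries, which will be rational.

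\begin{theorem}\label{scheme}
Let $F$ be a $Z$-polynomial with rational coefficients, and let $0<\eps\leq1$. In time polynomial in $L$ and $1/\eps$, one can either correctly report that $\F=\emptyset$ or compute a vector $\tilde x\geq0$ such that

(i) $\tilde x\leq x$ for every $x\in\F$;

(ii) for some $\lambda\in[1,1+\eps]^n$, we have $F^\lambda(\tilde x)\geq0$ and $\langle\tilde x,F^\lambda(\tilde x)\rangle=0$.

\noindent In particular, if $\F\neq\emptyset$, then $\|\tilde x\|_0$ and $\one^T\tilde x$ are at most the optimal values of $(P_0)$ and $(P_1)$, respectively.
\end{theorem}

\noindent{\bf Proof.} Let $\mu\geq1$ bound the number of monomials in each $p_i$ and $q_i$, and put $J=\lceil8\mu/\eps\rceil$. We first approximate $\Lambda(u,w)=\lg(2^u+2^w)$. Let $H$ be the binary entropy function. For finite $u,w$, for $\theta\in[0,1]$, and with $\theta^*=2^u/(2^u+2^w)$,
$$\Lambda(u,w)-\theta u-(1-\theta)w-H(\theta)=\theta\lg\frac{\theta}{\theta^*}+(1-\theta)\lg\frac{1-\theta}{1-\theta^*}\geq0.$$
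If $\theta^*\leq\frac12$ and $\theta=\lfloor J\theta^*\rfloor/J$, this quantity is at most $\lg(1+2/J)\leq3/J$. The case $\theta^*\geq\frac12$ is symmetric. For $\theta\in\{0,\frac1J,\ldots,1\}$, choose rationals $H_\theta\in[H(\theta)-1/J,H(\theta)]$ with $H_0=H_1=0$, and put
$$\Lambda_J(u,w)=\max_{\theta\in\{0,1/J,\ldots,1\}}\{\theta u+(1-\theta)w+H_\theta\}.$$
Then $\Lambda-4/J\leq\Lambda_J\leq\Lambda$, also when an argument is $-\infty$.

Let $q=\sum c_\alpha x^\alpha$ have at most $\mu$ terms, all with positive coefficients. Replace each term by the affine form $\alpha^Tz+\tilde c_\alpha$, where $\tilde c_\alpha\in[\lg c_\alpha-1/J,\lg c_\alpha]$ is rational. Combine these forms one after another with $\Lambda_J$, and call the result $\tilde q(z)$. For $q=0$ put $\tilde q\equiv-\infty$. Both $\Lambda$ and $\Lambda_J$ are nondecreasing and commute with adding the same constant to both arguments. The errors therefore add, and
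\begin{equation}\label{sandwich}
\lg q(2^z)-4\mu/J\leq\tilde q(z)\leq\lg q(2^z),
\end{equation}
where $2^z$ is taken entrywise.

Apply this construction to every $q_i$, and to every $p_i$ with its terms taken in order of increasing degree. The function $\tilde p_i$ is convex and nondecreasing. At each step of its construction, the new affine form has a larger slope than every piece built so far. The difference of the two arguments of $\Lambda_J$ is then strictly monotone, so the step adds at most $J$ breakpoints. Hence $\tilde p_i$ has at most $\mu J$ breakpoints, and its pieces can be listed in polynomial time.

Put $\varphi_i=\tilde p_i+4\mu/J$ and consider
\begin{equation}\label{logsystem}
\varphi_i(z_i)\geq\tilde q_i(z)\qquad(i=1,\ldots,n).
\end{equation}
For each use of $\Lambda_J$ in $\tilde q_i$, introduce an auxiliary variable, bounded below by the $J+1$ corresponding affine forms. This gives a system of type (\ref{PL}), of size polynomial in $L$ and $J$, whose solution set projects onto that of (\ref{logsystem}). By Proposition \ref{PLprop}, we find either that (\ref{logsystem}) has no solution or its least solution $\tilde z$.

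By (\ref{sandwich}), $\lg x$ solves (\ref{logsystem}) for every $x\in\F$. In the first case we conclude that $\F=\emptyset$. In the second case $\tilde x=2^{\tilde z}$ satisfies (i). Moreover, (\ref{sandwich}) and $2^{8\mu/J}\leq2^\eps\leq1+\eps$ give
$$q_i(\tilde x)\leq(1+\eps)p_i(\tilde x_i)\qquad(i=1,\ldots,n).$$
If $\tilde x_i>0$, the two sides of the $i$th inequality of (\ref{logsystem}) are finite and equal, since otherwise $\tilde z_i$ could be decreased. By (\ref{sandwich}) we then have $0<p_i(\tilde x_i)\leq q_i(\tilde x)$. Thus (ii) holds with $\lambda_i=q_i(\tilde x)/p_i(\tilde x_i)$ on the support of $\tilde x$, and $\lambda_i=1+\eps$ elsewhere. \qed

\medskip
The dependence on $\eps$ is optimal up to the value of the exponent, assuming the exponential time hypothesis \cite{IP2001}. This hypothesis implies that 3SAT with $v$ variables cannot be solved in time $2^{o(v)}$.

\begin{corollary}\label{optimal}
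Consider the task of Theorem \ref{scheme} for quadratic $Z$-polynomials whose leading tensor is a strong $M$-tensor. It cannot be performed in time polynomial in $L$ and $\log(1/\eps)$ unless {\rm P}${}={}${\rm NP}. It cannot be performed in time $L^{O(1)}(1/\eps)^{o(1)}$ unless the exponential time hypothesis fails.
\end{corollary}

\noindent{\bf Proof.} Take the instance of Theorem \ref{hard}(i) with $\delta=\frac12$, and let $\eps=\kappa/2$. Then $L=v^{O(1)}$ and $1/\eps=2^{O(v)}$. The instance is feasible, so a vector $\tilde x$ is returned. If $\Phi$ is satisfiable, property (i) gives $\|\tilde x\|_0\leq n_0$. Otherwise, property (ii) gives $\tilde x\in\F(1+\kappa/2)$, and (\ref{robust}) yields $\|\tilde x\|_0\geq r>n_0$. So the output decides whether $\Phi$ is satisfiable. \qed

\medskip
Although $\tilde x$ is approximate, its support is exact for most nearby problems. We say that an algorithm \emph{identifies} a $Z$-polynomial if it returns the support of its least feasible point, or reports infeasibility when there is none. By Proposition \ref{least}, this is the support of every sparsest solution. Part (ii) below is a smoothed complexity bound in the spirit of \cite{BV2006,ST2004}.

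\begin{corollary}\label{smooth}
Let $F$ be a $Z$-polynomial with rational coefficients, and let $\sigma,\zeta\in(0,1]$.

(i) In time polynomial in $L$ and $1/\sigma$, one can compute a rational scalar $\lambda\in[1,1+\sigma]$ and identify $F^\lambda$.

(ii) Let $\ln\lambda_1,\ldots,\ln\lambda_n$ be independent and uniform on $[0,\sigma]$. Given access to the binary digits of $\lambda$, one can identify $F^\lambda$ with probability at least $1-\zeta$, in time polynomial in $L$, $1/\sigma$ and $1/\zeta$.
\end{corollary}

\noindent{\bf Proof.} Let $s(\lambda)$ be the number of positive entries of the least element of $\F(\lambda)$, with $s(\lambda)=n+1$ if $\F(\lambda)=\emptyset$. This function is nonincreasing. Suppose that Theorem \ref{scheme} is applied to $F^{\lambda'}$ for a rational $\lambda'\geq\lambda$. Let $\tilde s$ be the number of positive entries of the output, or $n+1$ if infeasibility is reported. Then
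\begin{equation}\label{count}
s\big((1+\eps)\lambda'\big)\leq\tilde s\leq s(\lambda).
\end{equation}
If $\tilde s=s(\lambda)$, the output identifies $F^\lambda$, because any output vector lies below all points of $\F(\lambda)$.

(i) Put $\eps=1/\lceil2(n+2)/\sigma\rceil$, and apply the theorem with $\lambda=\lambda'=(1+\eps)^j$ for $j=0,\ldots,n+2$. These scalars lie in $[1,1+\sigma]$. By (\ref{count}), the resulting counts satisfy
$$\tilde s_j\leq s\big((1+\eps)^j\big)\leq\tilde s_{j-1}\qquad(j\geq1).$$
There are $n+3$ counts and only $n+2$ possible values. Hence $\tilde s_j=\tilde s_{j-1}$ for some $j$, and the $j$th output identifies its problem.

(ii) Put $\eps=1/\lceil2n(n+1)/(\sigma\zeta)\rceil$ and $\rho=(1+\eps)^2$. Round $\lambda$ up to a rational vector $\lambda'\leq(1+\eps)\lambda$ with $O(\log(1/\eps))$ bits per entry, and apply the theorem. By (\ref{count}), a failure requires $s(\rho\lambda)<s(\lambda)$. The distributions of $\lambda$ and $\rho\lambda$ have total variation distance at most $n(\ln\rho)/\sigma\leq2n\eps/\sigma$. Since $s$ is nonincreasing and takes values in $\{0,\ldots,n+1\}$,
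$$\Pr\big[s(\rho\lambda)<s(\lambda)\big]\leq\mathbb{E}\,s(\lambda)-\mathbb{E}\,s(\rho\lambda)\leq\frac{2n(n+1)\eps}{\sigma}\leq\zeta.$$
This proves the corollary. \qed

\section{Conclusions}

For polynomial complementarity problems with $Z$-tensor coefficients, the linear objective always gives an exact relaxation, but the relaxed problem is NP-hard from degree two on. Its difficulty is governed by the precision to which the coefficients must be respected. Relative backward error $\eps$ can be achieved in time polynomial in the input length and $1/\eps$, and under the exponential time hypothesis a positive power of $1/\eps$ is necessary.

Two questions remain. The approximation scheme uses the signs of the coefficients, so it covers all polynomial $Z$-functions only up to degree two. We do not know whether a similar scheme exists for all polynomial $Z$-functions of a fixed higher degree. We also do not know the precise complexity of exact feasibility for quadratic $Z$-polynomials, and in particular whether it is complete for the existential theory of the reals.

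\end{document}
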